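\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\er}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tR}{\widetilde R}
\newcommand{\tV}{\widetilde V}
\newcommand{\ty}{\widetilde y}
\newcommand{\tq}{\widetilde q}
\newcommand{\tr}{\widetilde r}
\newcommand{\oV}{\overline V}
\newcommand{\eps}{\varepsilon}

\title{An anomalous rate of propagation of chaos in networks of Hodgkin--Huxley and FitzHugh--Nagumo neurons with square-root channel noise}
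\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bossy, Faugeras and Talay bounded by $CN^{-1/2}$ the mean-square distance between a neuron in a network of size $N$ with chemical synapses and its mean-field copy driven by the same noise. We consider their model with positive conductances and replace the Lipschitz cutoff of the channel noise by a smooth positive multiple of $\sqrt{x(1-x)}$, the factor being $\kappa$ at both endpoints. Under essentially their assumptions on the other coefficients, and a mild non-degeneracy condition, we find the exact exponent of this error. The error is of order $1/N$ if $\kappa^2\le2+2\sqrt2$. Above this threshold it lies between $cN^{-\theta}(\log N)^{-3/2}$ and $CN^{-\theta}$, where $\theta=\frac12+\frac{2}{\kappa^2(\kappa^2-4)}$. Every exponent in $(\frac12,1]$ thus occurs. It follows that, for the original cutoffs, no exponent above $\frac12$ can hold with a constant that is uniform on bounded subsets of $C^{1/2}$.
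\end{abstract}

\section{Introduction}

Baladron et al.~\cite{BFFT} introduced networks of Hodgkin--Huxley and FitzHugh--Nagumo neurons in which every proportion $x$ of open ionic or synaptic channels solves
\begin{equation}\label{eq:gate}
dx_t=\big(\rho(V_t)(1-x_t)-\zeta(V_t)x_t\big)dt+\sqrt{\rho(V_t)(1-x_t)+\zeta(V_t)x_t}\;\chi(x_t)\,dW_t .
\end{equation}
Here $V$ is the membrane potential, and the cutoff $\chi$ keeps $x$ in $[0,1]$. Bossy, Faugeras and Talay~\cite{BFT} took $\chi$ Lipschitz with compact support in $(0,1)$. They coupled each neuron with a mean-field neuron driven by the same noise, and bounded the mean-square error $\cE_N$ of this coupling by $CN^{-1/2}$. The classical order is $1/N$~\cite{Sz}, and they ascribed the loss to the non-Lipschitz synaptic drift.

The purpose of this note is to show that a real loss does occur in these networks, that it is caused by the cutoff, and that it can be computed exactly. We allow $\chi$ to vanish like $\kappa\sqrt{x}$ at $0$ and like $\kappa\sqrt{1-x}$ at $1$, as in a Wright--Fisher diffusion. Set
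\begin{equation}\label{eq:theta}
\kappa_c=\sqrt{2+2\sqrt2},\qquad \theta(\kappa)=\frac12+\frac{2}{\kappa^2(\kappa^2-4)}\quad(\kappa>2),
\end{equation}
so that $\theta(\kappa_c)=1$. For the model with positive conductances, under Hypotheses~\ref{hyp:main} and~\ref{hyp:nondeg}, Theorems~\ref{th:upper} and~\ref{th:lower} give, for large $N$,
\begin{equation}\label{eq:summary}
\begin{aligned}
cN^{-1}&\le\cE_N\le CN^{-1}&&\text{if }\kappa\le\kappa_c,\\
cN^{-\theta(\kappa)}(\log N)^{-3/2}&\le\cE_N\le CN^{-\theta(\kappa)}&&\text{if }\kappa>\kappa_c.
\end{aligned}
\end{equation}
The exponent does not depend on the membrane model, the rates, the conductances or the time horizon. It decreases to $1/2$ as $\kappa\to\infty$. The exponent of~\cite{BFT} is therefore the best one that is valid for all these cutoffs. The loss is due to rare neurons whose synaptic variable moves a distance of order one away from its mean-field copy.

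For one fixed cutoff as in~\cite{BFT} there is no such loss (Remark~\ref{rem:lip}). What our lower bound says about those cutoffs is that no exponent above $1/2$ can hold uniformly on bounded subsets of $C^{1/2}$ (Corollary~\ref{cor:compact}). All our lower bounds concern the coupling error, and not the distance between the laws of the neurons.

We now describe the closest earlier work. Bossy, Fontbona and Olivero~\cite{BFO} proved propagation of chaos for Hodgkin--Huxley networks with more general rates and with Lipschitz cutoffs supported in $[0,1]$. Bao and Huang~\cite{BH} used the Yamada--Watanabe method to get upper bounds for scalar McKean--Vlasov equations with H\"older diffusion coefficient. For square-root diffusions it is usual to estimate in $L^1$ and then interpolate, as Hefter and Herzwurm do in~\cite{HH}. For an input error of size $N^{-1/2}$, this route cannot give more than $N^{-1/2}$ in mean square. They also show that squared Bessel flows of dimension $\delta\in(0,2)$ are not $L^p$-Lipschitz at the starting point $0$ for any $p>1$.

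The value of our exponent comes from the Bessel flow. Elad Altman~\cite{EA} studied the derivative of the squared Bessel flow at a positive starting point. For $\delta<1$ he found the integrability exponent $(2-\delta)^2/(4(1-\delta))$, with the $L^2$ threshold $\delta=2(\sqrt2-1)$. For $\delta=4/\kappa^2$ these are $2\theta(\kappa)$ and $\kappa=\kappa_c$. That result concerns an infinitesimal change of the initial value of a scalar equation. We need two further ingredients. The first is a stability estimate, up to and including the critical moment, for finite adapted perturbations that enter both coefficients of~\eqref{eq:gate}. The second is a proof that the fluctuations of the network are amplified up to order one, in spite of the feedback between neurons. We know of no earlier lower bound of the type~\eqref{eq:summary} for propagation of chaos with square-root noise.

\section{The models}

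\subsection{The $N$-neuron model and its mean-field limit}

We fix $T>0$ and a finite set $\cP$ of populations. Population $\alpha$ has $N_\alpha=\pi_\alpha N$ neurons, where the proportions $\pi_\alpha>0$ do not depend on $N$. Neuron $i$ belongs to population $\alpha(i)$.

A $[0,1]$-valued solution of~\eqref{eq:gate} is called a \emph{gate} with rates $\rho,\zeta$ driven by $V$. We write its equation as $dx=b(V,x)dt+\sigma(V,x)dW$. An \emph{input} is a continuous adapted process $u$ with values in $[0,1]^{\cP}$. A neuron of type $\alpha$ with input $u$ is a process $R=(V,(J^\gamma)_{\gamma\in\cP},y,q)$ such that
\begin{equation}\label{eq:neuron}
\left\{
\begin{aligned}
dV_t&=\Big(F_\alpha(t,V_t,q_t)-\sum_{\gamma\in\cP}(V_t-\oV^{\alpha\gamma})J^\gamma_tu^\gamma_t\Big)dt+\sigma_\alpha dW^V_t,\\
dJ^\gamma_t&=\lambda_{\alpha\gamma}(\bar J^{\alpha\gamma}-J^\gamma_t)dt+\sigma^J_{\alpha\gamma}\sqrt{J^\gamma_t}\,dB^\gamma_t ,
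\end{aligned}\right.
\end{equation}
and such that $y$ is a gate driven by $V$, with rates $\rho_y=a^\alpha_rS_\alpha$ and $\zeta_y=a^\alpha_d$ and Brownian motion $W^y$. In the Hodgkin--Huxley case, $q=(n,m,h)$ consists of three more gates driven by $V$. In the FitzHugh--Nagumo case, $q=w$ solves $dw_t=c_\alpha(V_t+a_\alpha-b_\alpha w_t)dt$. The constants $\sigma_\alpha,\lambda_{\alpha\gamma},\bar J^{\alpha\gamma},\sigma^J_{\alpha\gamma}$ are nonnegative. This is the sign-preserving model of~\cite{BFFT,BFT}.

The $N$-neuron model consists of neurons $R^1,\dots,R^N$ with the common input
\[
u^{N,\gamma}_t=\frac1{N_\gamma}\sum_{j:\,\alpha(j)=\gamma}y^j_t .
\]
All the driving noises are independent $(\cF_t)$-Brownian motions, defined on $[0,\infty)$. The limit model consists of one neuron of each type, with the deterministic input $\bar u^\gamma_t=\EE y^\gamma_t$. Let $\tR^i$ be the neuron with input $\bar u$ that has the same initial state and the same Brownian motions as $R^i$. We choose one neuron $i_\alpha$ in each population and set, as in~\cite{BFT},
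\[
\cE_N=\EE\sup_{t\le T}\sum_{\alpha\in\cP}|R^{i_\alpha}_t-\tR^{i_\alpha}_t|^2 .
\]

\subsection{Hypotheses}

\begin{hypothesis}\label{hyp:main}
\textbf{(i) The cutoff.} On $[0,1]$ one has $\chi(x)=k(x)\sqrt{x(1-x)}$, where $k\in C^\infty([0,1])$ is positive and $k(0)=k(1)=\kappa$.

\textbf{(ii) The rates.} The rates of $n,m,h$ are Lipschitz, bounded, and bounded away from zero. The constants $a_r^\alpha,a_d^\alpha$ are positive, and $S_\alpha(v)=C_\alpha/(1+e^{-l_\alpha(v-v_\alpha)})$ with $C_\alpha,l_\alpha>0$.

\textbf{(iii) The membrane.} The functions $F_\alpha$ are continuous, and locally Lipschitz in $(v,q)$ uniformly in $t\le T$. For some $L$,
\[
(F_\alpha(t,v,q)-F_\alpha(t,v',q))(v-v')\le L(v-v')^2,\qquad|F_\alpha(t,v,q)-F_\alpha(t,v,q')|\le L|q-q'|.
\]

\textbf{(iv) The initial states.} They are independent and $\cF_0$-measurable, their laws depend only on the population, and they have moments of all orders. The gates start in $[0,1]$ and the conductances start in $(0,\infty)$.
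\end{hypothesis}

The lower bounds also require that some synaptic driving force does not vanish.

\begin{hypothesis}\label{hyp:nondeg}
There is a pair $(\alpha,\gamma)$ such that $\PP(V^{i_\alpha}_0\ne\oV^{\alpha\gamma})>0$.
\end{hypothesis}

\begin{remark}\label{rem:layer}
A large $\kappa$ need not mean strong noise. Let $\varphi$ be smooth and nondecreasing, with $\varphi(t)=t$ for $t\le1/2$ and $\varphi(t)=1$ for $t\ge2$. Then $\chi(x)=\varphi(\kappa^2x(1-x))^{1/2}$ satisfies (i), is bounded by $1$, and equals $1$ outside two boundary layers of width $O(\kappa^{-2})$. In this family the slow rates belong to the cutoffs that alter the Langevin equation least.
\end{remark}

\begin{remark}
Conditions (ii)--(iv) are essentially those of~\cite{BFT}. Condition (iii) holds for the FitzHugh--Nagumo drift. It holds for the Hodgkin--Huxley currents once they are truncated outside a bounded range of $(v,q)$.
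\end{remark}

Throughout, $c$ and $C$ are positive constants that do not depend on $N$ and may change from line to line. We set
\[
\delta=\frac4{\kappa^2},\qquad\nu=1-\frac\delta2,\qquad a=\frac{1-\delta}2=\nu-\frac12,\qquad
p_\kappa=\begin{cases}2&\text{if }\kappa\le\kappa_c,\\2\theta(\kappa)&\text{if }\kappa>\kappa_c.\end{cases}
\]
Thus $1<p_\kappa\le2$. If $\kappa>2$, then $a>0$ and $\theta(\kappa)=\nu^2/(4a)$.

\section{Gates driven by two nearby potentials}\label{sec:gates}

This section does not involve the network. We consider~\eqref{eq:gate} with a cutoff as in Hypothesis~\ref{hyp:main}-(i) and with rates such that
\begin{equation}\label{eq:rates}
\rho,\zeta\text{ are positive and bounded},\qquad\log\rho,\ \log\zeta\text{ are Lipschitz},\qquad\inf(\rho+\zeta)>0 .
\end{equation}
All the gates of the model are of this type. The class is preserved by the \emph{reflection}
\[
(x,W,\rho,\zeta,k)\mapsto(1-x,-W,\zeta,\rho,k(1-\cdot)).
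\]
We can write
\begin{equation}\label{eq:g}
\sigma(v,x)^2=\kappa^2x\,g(v,x),\qquad g(v,x)=\rho(v)+x\,g_1(v,x),
\end{equation}
where $g_1$ is bounded and Lipschitz on $\er\times[0,1]$, and $g(v,x)\ge c(\rho(v)+x)$ for $x\le1/2$. Near $0$ the equation is thus close to $dx=\rho\,dt+\kappa\sqrt{\rho x}\,dW$. Up to a change of time and scale, this is a squared Bessel equation of dimension $\delta$, whatever the value of $\rho$. This explains why only $\kappa$ enters the exponent.

\begin{proposition}\label{prop:gate}
Let $1<p\le p_\kappa$. Let $V,V'$ be continuous adapted processes with $V_0=V'_0$. Let $x,x'$ be gates driven by $V,V'$, with the same rates satisfying~\eqref{eq:rates}, the same Brownian motion and the same initial value. Then, for every stopping time $\tau\le T$,
\[
\EE\sup_{t\le\tau}|x_t-x'_t|^p\le C\,\EE\sup_{t\le\tau}|V_t-V'_t|^p,
\]
where $C$ depends only on $p,T,\chi,\rho,\zeta$.
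\end{proposition}

We first control the time spent near the endpoints.

\begin{lemma}\label{lem:occ}
Let $\max(\nu,0)<\beta<1$ and $\Pi(v,x)=\rho(v)x^{\beta-1}+\zeta(v)(1-x)^{\beta-1}$. Let $x$ be a gate driven by $V$, and let $\Upsilon\ge0$ be a bounded, continuous, adapted and nondecreasing process. For every stopping time $\tau\le T$,
\[
\EE\int_0^\tau\Upsilon_t\,\Pi(V_t,x_t)\,dt\le C\,\EE\Upsilon_\tau .
\]
In particular, $x$ almost surely spends zero time in $\{0,1\}$.
\end{lemma}

\begin{proof}
Let $0<l<1$. By~\eqref{eq:g}, the drift of $(x_t+l)^\beta$ is
\[
\beta(x+l)^{\beta-1}\Big(b-\frac{\kappa^2}2(1-\beta)\frac{x\,g}{x+l}\Big)\ge\beta(x+l)^{\beta-1}\Big(\frac{\kappa^2}2(\beta-\nu)\rho-Cx\Big)\ge c\rho\,(x+l)^{\beta-1}-C .
\]
Apply It\^o's formula to $\Upsilon_t(x_t+l)^\beta$, which lies between $0$ and $2\Upsilon_t$. Drop the nonnegative $d\Upsilon$ term and let $l\downarrow0$. This bounds the first term of $\Pi$. The second follows by reflection.
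\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gate}]
The idea is that $|x-x'|^p(x+x')^{-s}$ is almost a supermartingale near the corner $x=x'=0$, for the choice
\[
s=\tfrac12\sqrt{p(p-1)} .
\]
The assumption $p\le p_\kappa$ gives $p(2\nu-1)\le\nu^2$, that is,
\begin{equation}\label{eq:s}
2s\le p-\nu .
\end{equation}
Also $0<s<p/2\le1$. We can therefore fix $\beta$ with $\max(\nu,0)<\beta<\min(1,p-3s/2)$, and use it to define $\Pi$.

Put $\Delta=x-x'$ and $z=x+x'$. Write $b,\sigma,\rho$ for values at $(v,x)$ and $b',\sigma',\rho'$ for values at $(v',x')$. The drift of a function of $(\Delta,z)$ is given by the operator
\[
\cL=(b-b')\partial_\Delta+(b+b')\partial_z+\tfrac12(\sigma-\sigma')^2\partial_\Delta^2+(\sigma^2-\sigma'^2)\partial_\Delta\partial_z+\tfrac12(\sigma+\sigma')^2\partial_z^2 .
\]
In Steps 1 and 2, $\eps\in(0,1]$ is a parameter with $|v-v'|\le\eps$, and all constants are uniform in $\eps,v,v'$.

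\paragraph{Step 1. We expand $\cL$ for $0<z\le1/2$.}
Set
\[
M=(\Delta^2+\eps^2z^2)^{1/2}\le\sqrt2\,z,\qquad\omega=\rho\eps+M,\qquad\lambda=\frac{(\sqrt x+\sqrt{x'})^2}{z}\in[1,2].
\]
By~\eqref{eq:rates}, $\rho'$ is comparable to $\rho$ and $\rho'=\rho+O(\rho\eps)$. Define $\bar g$ by $(\sigma+\sigma')^2=\kappa^2\bar gz\lambda$. Then $\sqrt{\bar g}$ is a convex combination of $\sqrt{g(v,x)}$ and $\sqrt{g(v',x')}$, and the term with the larger of $x,x'$ has weight at least $1/2$. Hence
\[
\bar g\ge c(\rho+z),\qquad\bar g=\rho+O(\rho\eps+z)=\rho+O(\omega z/M).
\]
From $b=\rho-(\rho+\zeta)x$ and~\eqref{eq:g} we get
\begin{equation}\label{eq:coef}
\begin{aligned}
b-b'&=O(\omega),&b+b'&=2\rho+O(\omega z/M),\\
\sigma^2-\sigma'^2&=\kappa^2\rho\Delta+O(\omega z),\qquad&(\sigma+\sigma')^2&=\kappa^2\rho z\lambda+O(\omega z^2/M).
\end{aligned}
\end{equation}
Since $\rho\Delta=\bar g\Delta+O(\omega z)$ and $\omega z/\bar g\le C(\eps z+M)\le CM$, we also have
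\begin{equation}\label{eq:coef2}
(\sigma-\sigma')^2=\frac{(\kappa^2\bar g\Delta+O(\omega z))^2}{\kappa^2\bar gz\lambda}=\frac{\kappa^2\rho\Delta^2}{z\lambda}+O(\omega M).
\end{equation}

For $j\in\{s,s/2\}$ let $\Phi_j=M^pz^{-j}$. One has $|\partial_\Delta^{k_1}\partial_z^{k_2}\Phi_j|\le C\Phi_jM^{-k_1}z^{-k_2}$ for $k_1+k_2\le2$. So each of the five remainders in~\eqref{eq:coef} and~\eqref{eq:coef2} contributes $O(\omega\Phi_j/M)$ to $\cL\Phi_j$. Moreover, up to errors $O(\eps^2z^2/M^2)$, the quantities
\[
\frac{z\,\partial_z\Phi_j}{\Phi_j},\qquad\frac{\Delta^2\partial^2_\Delta\Phi_j}{\Phi_j},\qquad\frac{\Delta z\,\partial_\Delta\partial_z\Phi_j}{\Phi_j},\qquad\frac{z^2\partial_z^2\Phi_j}{\Phi_j}
\]
equal $-j$, $p(p-1)$, $-pj$ and $j(j+1)$. As $(\rho/z)\,\eps^2z^2/M^2\le\rho\eps/M$, we obtain
\begin{equation}\label{eq:LPhij}
\cL\Phi_j=\Phi_j\Big(\frac{\kappa^2\rho}{2z}\Lambda_j(\lambda)+O\Big(1+\frac{\rho\eps}M\Big)\Big),\qquad
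\Lambda_j(\lambda)=\frac{p(p-1)}\lambda-(2p+\delta)j+j(j+1)\lambda .
\end{equation}

\paragraph{Step 2. We construct a Lyapunov function.}
Using $p(p-1)=4s^2$, one finds
\[
\Lambda_j(2)=2(s-j)^2-2j(p-\nu-2s),\qquad\Lambda_s(1)-\Lambda_s(2)=s(s-1)<0 .
\]
By~\eqref{eq:s} and convexity, $\Lambda_s(2)\le0$ and $\Lambda_s<0$ on $[1,2)$. If $\Lambda_s(2)=0$, then $\Lambda_{s/2}(2)=s^2/2>0$. In all cases there is thus $\eta_0\in(0,1/2]$ such that $\Lambda_s-\eta_0\Lambda_{s/2}\le-c$ on $[1,2]$.

Choose a smooth $\phi$ on $[0,2]$ with $\phi(z)=\phi(2-z)$, $\phi(z)=z$ on $[0,\frac12]$, and $\frac12\le\phi\le1$ on $[\frac12,\frac32]$. For $0<z<2$ define
\[
\Phi(\Delta,z,\eps)=\big(\Delta^2+\eps^2\phi(z)^2\big)^{p/2}\big(\phi(z)^{-s}-\eta_0\phi(z)^{-s/2}\big).
\]
Since $s<p\le2$ and $\phi\le1$,
\begin{equation}\label{eq:Phi}
\Phi\ge\tfrac12|\Delta|^p,\qquad\Phi(0,z,\eps)\le\eps^p,\qquad0\le\partial_\eps\Phi\le p\,\eps^{p-1}.
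\end{equation}
We claim that
\begin{equation}\label{eq:Lyap}
\cL\Phi\le C_1\Phi+C\eps^p\,\Pi(v,x).
\end{equation}
For $z\le1/2$ we have $\Phi=\Phi_s-\eta_0\Phi_{s/2}\ge\Phi_s/2$ and $z^{-s}\Lambda_s\le z^{-s/2}\Lambda_s$. Then~\eqref{eq:LPhij} and Young's inequality give
\[
\cL\Phi\le C\Phi-c\rho M^pz^{-1-s/2}+C\rho\,\eps M^{p-1}z^{-s}\le C\Phi+C\rho\,\eps^pz^{p-1-(p+1)s/2}.
\]
The last power of $z$ is at most $z^{\beta-1}\le x^{\beta-1}$, which proves~\eqref{eq:Lyap} in this case. The case $z\ge3/2$ follows by reflection.

If $\frac12\le z\le\frac32$, then either $|\Delta|\ge\frac14$, or $x$ and $x'$ both lie in $[\frac18,\frac78]$. As $\sigma$ is bounded, and Lipschitz on $\er\times[\frac18,\frac78]$, in both cases $|b-b'|+|\sigma-\sigma'|\le C(|\Delta|+\eps)$. This gives $\cL\Phi\le C(|\Delta|+\eps)^p\le C\Phi$.

\paragraph{Step 3. We apply It\^o's formula.}
Let $0<\eps_0<1$, $\eps_t=\eps_0+\sup_{t'\le t}|V_{t'}-V'_{t'}|$, and $\tau'=\tau\wedge\inf\{t:\eps_t\ge1\}$. The function $\Phi$ is singular at the two corners, so we multiply it by $\psi_l=\psi(\phi(z)/l)$. Here $0<l<1/4$, and $\psi$ is smooth with values in $[0,1]$, zero on $[0,1]$ and one on $[2,\infty)$. For $z\le1/2$,
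\[
|b+b'|\le C(\rho+z),\qquad\sigma^2+\sigma'^2\le Cz(\rho+z),\qquad\Phi+z|\partial_\Delta\Phi|+z|\partial_z\Phi|\le Cz^{p-s}.
\]
In this region $\cL(\psi_l\Phi)-\psi_l\cL\Phi$ vanishes unless $l\le z\le2l$, where it is $O((\rho+z)z^{p-s-1})$. Together with the reflected bound, this gives
\[
|\cL(\psi_l\Phi)-\psi_l\cL\Phi|\le Cl^{p-s-\beta}(1+\Pi).
\]
By Lemma~\ref{lem:occ}, the expected time integral of this error tends to $0$ with $l$.

Apply It\^o's formula to $e^{-C_1t}(\psi_l\Phi)(\Delta_t,z_t,\eps_t)$ up to $\tau'$. The stochastic integral has a bounded integrand. By~\eqref{eq:Phi}, the initial value and the $d\eps_t$ term add up to at most $\eps_{\tau'}^p$. Let $l\downarrow0$, noting that $\Delta=0$ at the corners. From~\eqref{eq:Lyap} and Lemma~\ref{lem:occ} with $\Upsilon_t=\eps^p_{t\wedge\tau'}$, we get $\EE|\Delta_{\tau'}|^p\le C\EE\eps_{\tau'}^p$. On $\{\tau'<\tau\}$ one has $|\Delta_\tau|\le1\le\eps_\tau$. Letting $\eps_0\downarrow0$, we obtain
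\[
\EE|\Delta_\tau|^p\le C\,\EE\sup_{t\le\tau}|V_t-V'_t|^p .
\]
This also applies to each $t\wedge\tau$. Since $b$ is Lipschitz, the same bound holds for $\EE(\int_0^\tau|b-b'|dt)^p$, and hence for the $p$-th moment of the martingale part of $\Delta$ at time $\tau$. Doob's inequality ends the proof.
\end{proof}

\section{The models are well posed and propagate chaos}\label{sec:upper}

Hypothesis~\ref{hyp:main} is in force throughout this section.

\subsection*{Well-posedness}

Consider two neurons $R,R'$ of type $\alpha$ with inputs $u,u'$, and with the same initial state and noises. Their conductances coincide, by the Yamada--Watanabe theorem. The difference $Z=V-V'$ is continuously differentiable, and
\begin{equation}\label{eq:Zdot}
\dot Z=F_\alpha(t,V,q)-F_\alpha(t,V',q')-Z\sum_\gamma J^\gamma u^\gamma-\sum_\gamma J^\gamma(V'-\oV^{\alpha\gamma})(u^\gamma-u'^\gamma).
\end{equation}
As observed in~\cite{BFT}, the term $-Z\sum J^\gamma u^\gamma$ is dissipative. With $H=\sum_\gamma J^\gamma|V'-\oV^{\alpha\gamma}|$ we get, for almost every $t$,
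\begin{equation}\label{eq:Zabs}
\tfrac{d}{dt}|Z|\le L|Z|+L|q-q'|+H|u-u'| .
\end{equation}

\begin{lemma}\label{lem:neuron}
For $p=p_\kappa$ and every stopping time $\tau\le T$,
\[
\EE\sup_{t\le\tau}|R_t-R'_t|^p\le C\,\EE\int_0^\tau H_t^p|u_t-u'_t|^pdt .
\]
The bound for the components $(V,q)$ uses no assumption on $y,y'$ or $W^y$.
\end{lemma}

\begin{proof}
By localization we may assume that $Z$ is bounded up to $\tau$. We have $\EE\sup_{s\le t\wedge\tau}|q_s-q'_s|^p\le C\EE\sup_{s\le t\wedge\tau}|Z_s|^p$. This is Proposition~\ref{prop:gate} in the Hodgkin--Huxley case, and follows from linearity in the FitzHugh--Nagumo case. Then~\eqref{eq:Zabs} and Gronwall's lemma give the bound for $(V,q)$. Proposition~\ref{prop:gate} gives it for $y$.
\end{proof}

\begin{proposition}\label{prop:wp}
The $N$-neuron model and the limit model have pathwise unique strong solutions on $[0,T]$. The variables $\sup_{t\le T}|R^i_t|$ and $\sup_{t\le T}|\tR^i_t|$ have moments of all orders, bounded uniformly in $N$.
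\end{proposition}

\begin{proof}
Extend $\sigma(v,\cdot)$ by zero outside $[0,1]$, and $\sqrt J$ by zero for $J<0$. The coefficients of the $N$-neuron model are then continuous, so a weak solution exists up to its explosion time~\cite[Chap.~IV]{IW}. Outside $[0,1]$ a gate has no noise and its drift points towards $[0,1]$, so it cannot leave this interval. In the same way $J\ge0$. For any input,
\[
vF_\alpha(t,v,q)\le C(1+v^2+|q|^2),\qquad-v(v-\oV^{\alpha\gamma})J^\gamma u^\gamma\le CJ^\gamma .
\]
All the other coefficients have linear growth. It\^o's formula and the Burkholder--Davis--Gundy inequality then exclude explosion and give moment bounds that do not depend on the input.

For pathwise uniqueness, sum Lemma~\ref{lem:neuron} over the neurons, stop when one of the processes $H$ exceeds a given level, and use Gronwall's lemma. Strong existence follows from the Yamada--Watanabe theorem. The same arguments apply to one neuron with a deterministic input $u$, and to its subsystem $(V,J,q)$.

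For deterministic $u$, let $\Psi(u)^\alpha_t$ be the mean of $y_t$ for a neuron of type $\alpha$ with input $u$. Lemma~\ref{lem:neuron} and the moment bounds give $|\Psi(u)_t-\Psi(u')_t|^p\le C\int_0^t|u_s-u'_s|^pds$. Some iterate of $\Psi$ is thus a contraction of $C([0,T];[0,1]^\cP)$, and $\Psi$ has a unique fixed point $\bar u$.
\end{proof}

\subsection*{Convergence}

From now on $p=p_\kappa$, and
\[
Z^i=V^i-\tV^i,\qquad H^i=\sum_\gamma J^{i\gamma}|\tV^i-\oV^{\alpha(i)\gamma}|,\qquad\mu_t=|u^N_t-\bar u_t| .
\]

\begin{theorem}\label{th:upper}
Under Hypothesis~\ref{hyp:main}, for all $N$ and $i$,
\begin{equation}\label{eq:upper}
\EE\sup_{t\le T}|R^i_t-\tR^i_t|^{p_\kappa}\le CN^{-p_\kappa/2},\qquad\cE_N\le CN^{-p_\kappa/2}.
\end{equation}
Thus $\cE_N\le C/N$ if $\kappa\le\kappa_c$, and $\cE_N\le CN^{-\theta(\kappa)}$ if $\kappa>\kappa_c$.
\end{theorem}

For the lower bound we shall condition one synaptic noise on a rare event, so we prove the main estimate in a form that allows this. Call a probability $\QQ\ll\PP$ \emph{$i$-admissible} if $\QQ=\PP$ on $\cF_0$ and if, under $\QQ$, the driving noises other than $W^{i,y}$ are still independent $(\cF_t)$-Brownian motions. The measure $\PP$ itself is $i$-admissible. By strong uniqueness, the processes $(\tV^i,J^i,\tq^i)$ and $(\tR^j)_{j\ne i}$ have the same joint law under $\QQ$ as under $\PP$.

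\begin{lemma}\label{lem:input}
One has $\EE_\QQ\,\mu_t^p\le CN^{-p/2}$, uniformly in $t\le T$, in $i$ and in the $i$-admissible measure $\QQ$.
\end{lemma}

\begin{proof}
Set
\[
\xi^\gamma_t=\frac1{N_\gamma}\sum_{j\ne i:\,\alpha(j)=\gamma}(\ty^j_t-\bar u^\gamma_t).
\]
Then $\EE_\QQ|\xi_t|^2\le C/N$, and
\begin{equation}\label{eq:split}
|u^N_t-\bar u_t-\xi_t|\le\frac CN+\frac CN\sum_{j\ne i}|y^j_t-\ty^j_t| .
\end{equation}
Lemma~\ref{lem:neuron} applies under $\QQ$ to every neuron $j\ne i$. With $\bar H=N^{-1}\sum_{j\ne i}(H^j)^p$, Jensen's inequality gives
\[
\EE_\QQ\,\mu_t^p\le CN^{-p/2}+C\int_0^t\EE_\QQ[\bar H_s\mu_s^p]\,ds .
\]
The variable $\bar H_s$ has bounded mean and variance $O(1/N)$, and $\bar H_s\le\EE\bar H_s+1+(\bar H_s-\EE\bar H_s)^2$. Since $\mu$ is bounded,
\begin{equation}\label{eq:average}
\EE_\QQ[\bar H_s\mu^p_s]\le C\,\EE_\QQ\,\mu_s^p+C/N .
\end{equation}
As $p\le2$, Gronwall's lemma gives the result.
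\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By exchangeability, $\EE[(1+(H^i_t)^2)\mu_t^p]$ does not change if $1+(H^i_t)^2$ is replaced by its average over the population of $i$. The argument for~\eqref{eq:average} and Lemma~\ref{lem:input} then give
\[
\EE[(1+(H^i_t)^2)\mu_t^p]\le CN^{-p/2}.
\]
The first bound in~\eqref{eq:upper} now follows from Lemma~\ref{lem:neuron}. For the second, the gates satisfy $|x-\widetilde x|^2\le|x-\widetilde x|^p$. For the other components, \eqref{eq:Zabs} gives the pathwise bounds
\[
\sup_{t\le T}|Z^i_t|\le C\int_0^T(|q^i-\tq^i|+H^i\mu)\,dt\qquad\text{or}\qquad\sup_{t\le T}(|Z^i_t|+|w^i_t-\widetilde w^i_t|)\le C\int_0^TH^i\mu\,dt,
\]
according to the model. We square them and use $\mu^2\le C\mu^p$.
\end{proof}

\begin{remark}\label{rem:lip}
If $\chi$ is instead Lipschitz with compact support in $(0,1)$, then $\sigma$ is Lipschitz and Proposition~\ref{prop:gate} is elementary for $p=2$. The arguments above then give well-posedness and $\cE_N\le C/N$, with a constant that depends on the cutoff. So the loss proved in the next section is not caused by the synaptic drift.
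\end{remark}

We record one more consequence of Lemma~\ref{lem:input}.

\begin{lemma}\label{lem:tight}
As $K\to\infty$, the probability $\QQ\big(\|\dot Z^i\|_{L^p(0,T)}\ge KN^{-1/2}\big)$ tends to $0$, uniformly in $N$, in $i$ and in the $i$-admissible measure $\QQ$.
\end{lemma}

\begin{proof}
The following three variables are tight, uniformly in $N$, $i$ and $\QQ$:
\[
\sup_{t\le T}(|\tV^i_t|+|J^i_t|+|\tq^i_t|),\qquad\sqrt N\|\mu\|_{L^p(0,T)},\qquad\sqrt N\sup_{t\le T}(|Z^i_t|+|q^i_t-\tq^i_t|).
\]
The law of the first depends only on $\alpha(i)$. For the second, use Lemma~\ref{lem:input}. For the third, use also the $(V,q)$ part of Lemma~\ref{lem:neuron}, stopped when $H^i$ exceeds a large level. When the three variables are at most $K'$, equation~\eqref{eq:Zdot} and the local Lipschitz property of $F_\alpha$ give $|\dot Z^i|\le C_{K'}(N^{-1/2}+\mu)$.
\end{proof}

\section{The exponent cannot be improved}\label{sec:lower}

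\begin{theorem}\label{th:lower}
Assume Hypotheses~\ref{hyp:main} and~\ref{hyp:nondeg}. There is $c>0$ such that the following statements hold for all large $N$.

(i) $\cE_N\ge c/N$.

(ii) If $\kappa>2$, there is a neuron $i$ such that
\[
\PP\Big(\sup_{t\le T}|y^i_t-\ty^i_t|\ge c\Big)\ge c\,N^{-\theta(\kappa)}(\log N)^{-3/2}.
\]
\end{theorem}

Together with Theorem~\ref{th:upper}, this proves~\eqref{eq:summary}. For $\kappa>\kappa_c$, the two theorems also show that the expected number of neurons with $\sup_{t\le T}|y^i_t-\ty^i_t|\ge c$ is $N^{1-\theta(\kappa)+o(1)}$, which tends to infinity.

\paragraph{Outline of the method.}
The fluctuations of the input first create a gap of order $N^{-1/2}$. After a Lamperti transformation, $y$ and $\ty$ become processes $r$ and $\tr$ that resemble Bessel processes of dimension $\delta<1$. Their gap grows like $e^{aA}$, where $A=\int dt/\tr^2$ is the Bessel clock; this is the formula for the derivative of the flow in~\cite{EA}. In the time scale $A$, the process $\log\tr$ is close to a Brownian motion with drift $-\nu$. Preventing it from escaping to $-\infty$ until $A=U$ costs $U^{-3/2}e^{-\nu^2U/2}$. We choose $U$ so that $e^{aU}$ is of order $\sqrt N$. Lemma~\ref{lem:tight} guarantees that the feedback of the network stays small on this rare event.

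\subsection*{The initial gap}

\begin{lemma}\label{lem:seed}
Under the hypotheses of Theorem~\ref{th:lower}, there is $c_0>0$ such that, for all large $N$,
\[
\sum_{\alpha\in\cP}\int_0^{T/2}\PP\big(|Z^{i_\alpha}_t|\ge c_0N^{-1/2}\big)\,dt\ge c_0 .
\]
\end{lemma}

\begin{proof}
Suppose not. Then, along a subsequence, $\sqrt NZ^{i_\alpha}\to0$ in measure on $[0,T/2]\times\Omega$ for every $\alpha$. These processes are tight in $C([0,T/2])$ by Lemma~\ref{lem:tight}, so they tend to $0$ uniformly, in probability. Fix $1<p'<p$. By~\eqref{eq:upper}, their suprema tend to $0$ in $L^{p'}$. Proposition~\ref{prop:gate} with exponent $p'$, and the linear equation for $w$, then give
\begin{equation}\label{eq:contra}
\sqrt N\sup_{t\le T/2}|R^{i_\alpha}_t-\tR^{i_\alpha}_t|\to0\quad\text{in }L^{p'},\text{ for every }\alpha .
\end{equation}

Let $(\alpha,\gamma)$ be as in Hypothesis~\ref{hyp:nondeg}, and let $i=i_\alpha$. By~\eqref{eq:split}, \eqref{eq:contra} and exchangeability, $\sqrt N\sup_{t\le T/2}|u^N_t-\bar u_t-\xi_t|\to0$ in $L^1$. Put $G^{\gamma'}=J^{i\gamma'}(\tV^i-\oV^{\alpha\gamma'})$. Integrating~\eqref{eq:Zdot} and using~\eqref{eq:contra}, we find that for each $t\le T/2$
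\[
\Sigma^N_t:=\sqrt N\sum_{\gamma'}\int_0^tG^{\gamma'}_s\xi^{\gamma'}_s\,ds\to0\quad\text{in probability}.
\]
Given $\tR^i$, this is a sum of $N-1$ independent centered variables, each bounded by $CN^{-1/2}\sup_s|G_s|$. So it is bounded in $L^4$, and $\EE(\Sigma^N_t)^2\to0$. On the other hand, if $j\ne i$ belongs to population $\gamma$,
\[
\EE(\Sigma^N_t)^2\ge\frac{N(N_\gamma-1)}{N_\gamma^2}\;\EE\Big(\int_0^tG^\gamma_s(\ty^j_s-\bar u^\gamma_s)\,ds\Big)^2 .
\]
The last expectation does not depend on $N$, so it vanishes for all $t\le T/2$. By continuity, $G^\gamma_t(\ty^j_t-\bar u^\gamma_t)=0$ almost surely. By independence, $\EE(G^\gamma_t)^2\,\mathrm{Var}(\ty^j_t)=0$.

Hypothesis~\ref{hyp:nondeg} and Fatou's lemma give $\EE(G^\gamma_t)^2>0$ for small $t$. Hence $\ty^j$ equals the Lipschitz function $\bar u^\gamma$ on an initial interval. Its quadratic variation vanishes on this interval, so it stays in $\{0,1\}$ there. This contradicts Lemma~\ref{lem:occ}.
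\end{proof}

Lemma~\ref{lem:seed} proves Theorem~\ref{th:lower}-(i). For part (ii), let $b,\sigma$ be the coefficients of the synaptic gate of a given neuron, whose index we omit. Set
\[
\Theta(v,y)=\int_0^y\frac{dx}{\sigma(v,x)},\qquad\ell(v)=\Theta(v,1),\qquad r=\Theta(V,y),\qquad\tr=\Theta(\tV,\ty),\qquad D=r-\tr .
\]
The function $\Theta$ is continuous on $\er\times[0,1]$ and smooth on $\er\times(0,1)$. Reflection of the gate replaces $D$ by $D^*=\ell(V)-\ell(\tV)-D$. A gap between the potentials need not make $D$ large, but it must make one of $D$ and $D^*$ large.

\begin{lemma}\label{lem:start}
Under the hypotheses of Theorem~\ref{th:lower}, there is $c_1\in(0,1/2)$ with the following property. For all large $N$ there are a neuron $i$ and a time $t_0\le T/2$ such that, possibly after reflection of its synaptic gate, the event
\[
\Omega_0=\big\{|\tV_{t_0}|\le1/c_1,\quad c_1\le\ty_{t_0}\le1-c_1,\quad c_1\le\sqrt N|D_{t_0}|\le1/c_1\big\}
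\]
has probability at least $c_1$.
\end{lemma}

\begin{proof}
Consider the triples (population, time, outcome) counted in Lemma~\ref{lem:seed}. Discard those for which $|\tV_t|>K$, or $\ty_t\notin[1/K,1-1/K]$, or $\sqrt N|R_t-\tR_t|>K$. By Lemma~\ref{lem:occ} and~\eqref{eq:upper}, we can fix $K$, independently of $N$, so that the discarded set has measure less than $c_0/2$.

Since $\rho_y'>0$ and $\zeta_y$ is constant, $\ell'<0$ everywhere. On the remaining set, for large $N$, we thus have
\[
cN^{-1/2}\le|\ell(V_t)-\ell(\tV_t)|\le|D_t|+|D^*_t|\le CN^{-1/2}.
\]
It remains to select a population, one of $D$ and $D^*$, and a time, by the pigeonhole principle.
\end{proof}

In what follows we use only that the rates of the synaptic gate are smooth and positive, which remains true after reflection. There are finitely many choices of population and endpoint, so the constants can be taken common to all of them.

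\subsection*{Amplification of the gap}

\begin{lemma}\label{lem:lamperti}
There are smooth functions $f_1,f_2$ on $\mathcal O=\{(v,r):|r|<\ell(v)\}$ such that, while $y\in(0,1)$,
\begin{equation}\label{eq:lamperti}
dr=dW^y-\frac ar\,dt+rf_1(V,r)\,dt+rf_2(V,r)\,dV .
\end{equation}
The pair $(\tV,\tr)$ satisfies the same equation while $\ty\in(0,1)$.
\end{lemma}

\begin{proof}
As $W^y$ and $W^V$ are independent, It\^o's formula gives
\[
dr=dW^y+\frac{b-\frac14\partial_y(\sigma^2)}{\sigma}\,dt+\partial_v\Theta\,dV+\tfrac12\sigma_\alpha^2\,\partial_v^2\Theta\,dt .
\]
By~\eqref{eq:g}, for $0\le z<1$,
\[
\Theta(v,z^2)=\frac2\kappa\int_0^zg(v,x^2)^{-1/2}dx .
\]
The right-hand side is smooth on $\er\times(-1,1)$, is odd in $z$, and has a positive $z$-derivative. So $(v,z)\mapsto(v,r)$ is a diffeomorphism onto $\mathcal O$.

In the variables $(v,r)$, the functions $\partial_v\Theta$, $\partial_v^2\Theta$ and $\sigma=\kappa z\sqrt g$ are smooth and odd in $r$. Each is therefore $r$ times a smooth even function. The quotient $\sigma/r$ is positive and equals $\kappa^2\rho/2$ at $r=0$. The function $b-\frac14\partial_y(\sigma^2)$ is smooth and even, and equals $\rho(1-\kappa^2/4)$ at $r=0$. Hence $r(b-\frac14\partial_y(\sigma^2))/\sigma$ is smooth and even, and equals $2/\kappa^2-1/2=-a$ at $r=0$. It differs from $-a$ by $r^2$ times a smooth function.
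\end{proof}

The next estimate is of the standard ballot type.

\begin{lemma}\label{lem:ballot}
Let $a,\nu,\eta,\eta'>0$, and let $X$ be a Brownian motion with drift $-\nu$ started at $0$. There are $K_1,c>0$ such that, for all large $U$, the event
\begin{equation}\label{eq:Gamma}
-K_1-\frac a2(U-s)\le X_s\le\eta\quad\text{for all }s\le U,\qquad\int_0^Ue^{2X_s}ds\le\eta'
\end{equation}
has probability at least $cU^{-3/2}e^{-\nu^2U/2}$.
\end{lemma}

\begin{proof}
On this event the Cameron--Martin density $e^{-\nu X_U-\nu^2U/2}$ is at least $e^{-\nu\eta-\nu^2U/2}$. So it suffices to prove the bound $cU^{-3/2}$ when there is no drift.

Brownian motion killed at $0$ has the transition density
\[
\mathsf p_t(x,z)=(2\pi t)^{-1/2}e^{-(x-z)^2/(2t)}(1-e^{-2xz/t}).
\]
It is at most $Cxz\,t^{-3/2}$, and at least $ct^{-3/2}$ when $x,z\in[1,2]$ and $t\ge1$. Let $\omega$ be a Brownian motion started at $1$, and let $S\ge1$. With probability at least $cS^{-3/2}$, it stays positive on $[0,S]$ and ends in $[1,2]$.

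Condition on this event and on the endpoint. The paths $(\omega_s)_{s\le S/2}$ and $(\omega_{S-s})_{s\le S/2}$ then have densities at most $C\omega_{S/2}$ with respect to killed Brownian motion. So they have bounded densities with respect to three-dimensional Bessel processes started in $[1,2]$. For such processes $\varrho$, the variables $\int_0^\infty e^{-2\varrho_s}ds$ and $\sup_s(\varrho_s-as/2)$ are tight, as one sees by writing $\varrho$ as the norm of a Brownian motion in $\er^3$. Hence there is $K_0$, independent of $S$, such that with probability at least $cS^{-3/2}$
\begin{equation}\label{eq:omega}
0<\omega_s\le K_0+\frac a2\min(s,S-s)\quad\text{for all }s\le S,\qquad\int_0^Se^{-2\omega_s}ds\le K_0 .
\end{equation}

Put $s_0=\eta'e^{-2\eta}/2$, and choose $d_0\ge1$ with $e^{2-2d_0}K_0\le\eta'/2$. With a positive probability that does not depend on $U$, the process $X$ stays in $[-d_0-2,\eta]$ up to time $s_0$ and $X_{s_0}\in[-d_0-1,-d_0]$. Apply~\eqref{eq:omega} to $\omega_s=1+X_{s_0}-X_{s_0+s}$ and $S=U-s_0$. This gives~\eqref{eq:Gamma} with $K_1=K_0+d_0+2$.
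\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}-(ii)]
Take $i,t_0,\Omega_0$ from Lemma~\ref{lem:start}. Since $\kappa>2$, both $a$ and $\nu$ are positive. We shall choose constants $\eta,K,T_0,K_1,\iota$ in this order, independently of $N$, and then take $N$ large.

\paragraph{Step 1. We localize the two trajectories.}
On $\Omega_0$, and as long as $y,\ty\in(0,1)$, define for $t\ge t_0$
\[
A_t=\int_{t_0}^t\frac{ds}{\tr_s^2},\qquad I_t=\int_{t_0}^t\frac{a\,ds}{r_s\tr_s},\qquad\widehat D_t=e^{-I_t}D_t .
\]
Since $a+\frac12=\nu$, equation~\eqref{eq:lamperti} gives
\begin{equation}\label{eq:logr}
\log\frac{\tr_t}{\tr_{t_0}}=\int_{t_0}^t\frac{dW^y_s}{\tr_s}-\nu A_t+Y_t,\qquad dY=\big(f_1-\tfrac12\sigma_\alpha^2f_2^2\big)(\tV,\tr)\,dt+f_2(\tV,\tr)\,d\tV,
\end{equation}
with $Y_{t_0}=0$. Writing $\hat f_j(v,r)=rf_j(v,r)$, it also gives
\begin{equation}\label{eq:Dhat}
d\widehat D=e^{-I}\Big(\big(\hat f_1(V,r)-\hat f_1(\tV,\tr)\big)dt+\big(\hat f_2(V,r)-\hat f_2(\tV,\tr)\big)d\tV+\hat f_2(V,r)\dot Z\,dt\Big).
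\end{equation}

On $\Omega_0$ the point $(\tV_{t_0},\tr_{t_0})$ lies in a fixed compact subset of $\mathcal O\cap\{r>0\}$. In particular $r_-\le\tr_{t_0}\le r_+$ for some positive constants $r_\pm$. Choose $\eta\in(0,1/2)$ so small that a fixed compact set $\mathcal K\subset\mathcal O$ contains all the points $(v,r)$ with $|v-\tV_{t_0}|\le2\eta$ and $0\le r\le e^{4\eta}\tr_{t_0}$.

Let $\tau_K$ be the first time at which $\|\dot Z\|_{L^p(0,t)}\ge KN^{-1/2}$ or the drift of $\tV$ has modulus at least $K$. By Lemma~\ref{lem:tight}, we can fix $K$ so that $\QQ(\tau_K\le T)\le c_1/4$ for every $i$-admissible $\QQ$. Up to $\tau_K$ we have $|Z|\le CN^{-1/2}$, which is at most $\eta$ for large $N$.

Let $0<T_0\le\min(1,T/2)$ and $\iota\in(0,1)$, and define $U$ by
\[
e^{aU}=\iota\sqrt N .
\]
Set $\varsigma=t_0$ outside $\Omega_0$. On $\Omega_0$, let $\varsigma$ be the first time $t\ge t_0$ at which one of the following inequalities holds:
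\begin{itemize}
\item[(A)] $t\ge\tau_K$, \quad $|\tV_t-\tV_{t_0}|\ge\eta$, \quad $|Y_t|\ge\eta$, \quad $|\widehat D_t-D_{t_0}|\ge\frac12|D_{t_0}|$;
\item[(B)] $t\ge t_0+T_0$, \quad $\tr_t\ge e^{3\eta}\tr_{t_0}$, \quad $\tr_t\le1/N$, \quad $|D_t|\ge\eta\tr_t$, \quad $|I_t-aA_t|\ge1$;
\item[(C)] $A_t\ge U$.
\end{itemize}
For $t_0<t\le\varsigma$, the points $(V_t,r_t)$ and $(\tV_t,\tr_t)$ belong to $\mathcal K$, and $r_t,\tr_t\ge1/(2N)$. So~\eqref{eq:logr} and~\eqref{eq:Dhat} are valid up to $\varsigma$.

\paragraph{Step 2. Stopping through (A) is unlikely under every admissible measure.}
Let $\QQ$ be $i$-admissible. The equations for $\tV$, $Y$ and $\widehat D$ contain no $dW^y$ term, and $W^V$ is a Brownian motion under $\QQ$. Between $t_0$ and $\varsigma$, the coefficients of $\tV$ and $Y$ are bounded. The functions $\hat f_j$ are bounded and Lipschitz on $\mathcal K$, and $I\ge0$. Therefore
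\[
e^{-I}|\hat f_j(V,r)-\hat f_j(\tV,\tr)|\le C(|\widehat D|+|Z|)\le CN^{-1/2}.
\]
Finally, H\"older's inequality gives $\int_{t_0}^\varsigma|\dot Z|\,dt\le KT_0^{1-1/p}N^{-1/2}$. It follows that
\[
\EE_\QQ\Big[\mathbf 1_{\Omega_0}\big(|\tV_\varsigma-\tV_{t_0}|+|Y_\varsigma|+\sqrt N|\widehat D_\varsigma-D_{t_0}|\big)\Big]\le C\big(T_0^{1/2}+T_0^{1-1/p}\big),
\]
where $C$ does not depend on $T_0,\iota,N$ or $\QQ$. Recall that $\sqrt N|D_{t_0}|\ge c_1$ on $\Omega_0$. By Markov's inequality and the choice of $K$, we can fix $T_0$ so that
\begin{equation}\label{eq:A}
\QQ\big(\Omega_0\cap\{\text{an inequality in (A) holds at }\varsigma\}\big)\le c_1/2 .
\end{equation}

\paragraph{Step 3. We condition on a rare event for the synaptic noise.}
Let $\lambda_t=1/\tr_t$ for $t_0<t\le\varsigma$ and $\lambda_t=1$ for $t>\varsigma$. Redefine $A$ after $\varsigma$ by setting $A_t=\int_{t_0}^t\lambda_s^2ds$ for all $t\ge t_0$. By the Dambis--Dubins--Schwarz theorem, $\int_{t_0}^t\lambda_sdW^y_s=\widehat W_{A_t}$ for a Brownian motion $\widehat W$. Let $\Gamma$ be the event~\eqref{eq:Gamma} for $X_s=\widehat W_s-\nu s$ and $\eta'=T_0/(2e^{2\eta}r_+^2)$. This fixes $K_1$, independently of $\iota$. Put $\QQ=\PP(\,\cdot\mid\Gamma)$.

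It\^o's representation theorem for $\widehat W$, followed by a change of time~\cite[Chap.~V]{RY}, gives a square-integrable representation
\[
\mathbf 1_\Gamma=\PP(\Gamma)+\int_0^\infty\varphi_s\,d\widehat W_s=\PP(\Gamma)+\int_{t_0}^\infty\varphi_{A_t}\lambda_t\,dW^y_t .
\]
The density process of $\QQ$ is thus a bounded martingale that equals $1$ up to $t_0$ and has zero bracket with every other driving noise. These noises remain local martingales under $\QQ$, with the same brackets. By L\'evy's theorem, $\QQ$ is $i$-admissible. Also $\QQ(\Omega_0)=\PP(\Omega_0)\ge c_1$. By~\eqref{eq:A}, the event
\[
\Omega_1=\Gamma\cap\Omega_0\cap\{\text{no inequality in (A) holds at }\varsigma\}
\]
satisfies
\begin{equation}\label{eq:Omega1}
\PP(\Omega_1)\ge\frac{c_1}2\,\PP(\Gamma)\ge c\,U^{-3/2}e^{-\nu^2U/2}.
\end{equation}

\paragraph{Step 4. On $\Omega_1$ the gap reaches order one.}
Work on $\Omega_1$, with $t_0\le t\le\varsigma$. Then $A_t\le U$, $|Y_t|\le\eta$, and $\tr_t=\tr_{t_0}\exp(X_{A_t}+Y_t)$. From~\eqref{eq:Gamma} we get
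\[
t-t_0=\int_{t_0}^t\tr_s^2\,dA_s\le r_+^2e^{2\eta}\eta'=\frac{T_0}2,\qquad c_2\,e^{-a(U-A_t)/2}\le\tr_t\le e^{2\eta}\tr_{t_0},
\]
where $c_2=r_-e^{-K_1-\eta}$. In particular $\tr_t\ge c_2N^{-1/4}>1/N$ for large $N$. Next, $|D_t|=e^{I_t}|\widehat D_t|\le\frac3{2c_1}N^{-1/2}e^{aA_t+1}$, so that
\[
\frac{|D_t|}{\tr_t}\le C_2\,\iota\,e^{-a(U-A_t)/2},\qquad C_2=\frac{3e}{2c_1c_2}.
\]
Since $r\ge\tr/2$, this implies
\[
|I_t-aA_t|\le a\int_{t_0}^t\frac{|D_s|}{r_s}\,dA_s\le2aC_2\iota\int_0^Ue^{-a(U-s)/2}ds\le4C_2\iota .
\]
Now fix $\iota$ with $C_2\iota<\min(\eta,1/4)$. Then no inequality in (B) holds at $\varsigma$. Hence $A_\varsigma=U$, and
\[
|D_\varsigma|\ge\tfrac12|D_{t_0}|\,e^{aU-1}\ge\frac{c_1\iota}{2e}.
\]
The function $\Theta$ is uniformly continuous on $\{|v|\le1+1/c_1\}\times[0,1]$, and $|V_\varsigma-\tV_\varsigma|\le CN^{-1/2}$. So $|y_\varsigma-\ty_\varsigma|\ge c$ on $\Omega_1$ for large $N$, and $\varsigma\le T$.

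Finally, $U=\frac1{2a}\log N+O(1)$ and $\nu^2/(4a)=\theta(\kappa)$. Thus~\eqref{eq:Omega1} gives $\PP(\Omega_1)\ge cN^{-\theta(\kappa)}(\log N)^{-3/2}$.
\end{proof}

\subsection*{Compactly supported cutoffs}

We now write $\cE_N(\chi)$ to show the dependence on the cutoff.

\begin{corollary}\label{cor:compact}
Assume Hypothesis~\ref{hyp:main}-(ii)--(iv) and Hypothesis~\ref{hyp:nondeg}, and let $\theta'>1/2$. There is a sequence of Lipschitz cutoffs $\chi_l:[0,1]\to[0,1]$, compactly supported in $(0,1)$ and bounded in $C^{1/2}([0,1])$, such that
\[
\lim_{N\to\infty}N^{\theta'}\sup_l\cE_N(\chi_l)=\infty .
\]
\end{corollary}

\begin{proof}
Choose $\kappa>2$ with $\theta(\kappa)<\theta'$, and let $\chi$ be the cutoff of Remark~\ref{rem:layer}. The functions $\chi_l=(\chi-1/l)^+$ have the required regularity and support. By Theorem~\ref{th:lower}, it suffices to prove that $\liminf_l\cE_N(\chi_l)\ge\cE_N(\chi)$ for each fixed $N$.

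The mean-field inputs associated with the $\chi_l$ are uniformly Lipschitz in time, because the drift of $y$ is bounded. The moment bounds of Proposition~\ref{prop:wp} hold uniformly in $l$, and the coefficients are locally bounded uniformly in $l$. So the laws of $(R^i,\tR^i)_{i\le N}$, taken together with the driving noises, are tight.

The coefficients converge locally uniformly to continuous limits. Hence every limit point solves the coupled system with cutoff $\chi$, in which the $\tR^i$ receive a deterministic input. By bounded convergence, this input is a fixed point of $\Psi$. Proposition~\ref{prop:wp} then identifies the limit. The functional that defines $\cE_N$ is nonnegative and continuous, so the portmanteau theorem gives the claim.
\end{proof}

\section{Conclusion}

For non-degenerate networks with positive conductances and square-root cutoffs, the exponent of the mean-square coupling error is determined by the boundary coefficient $\kappa$ alone. It equals $1$ up to $\kappa_c$, and then decreases continuously towards the value $1/2$ that appears in~\cite{BFT}.

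Above $\kappa_c$ our two bounds differ by the factor $(\log N)^{3/2}$. We expect the lower bound to give the true order, but we have not proved this. We have not treated different coefficients at the two endpoints, since Lemma~\ref{lem:start} does not let us choose the endpoint. Nor have we treated the white-noise conductances of~\cite{BFFT}, for which $V-\tV$ has a martingale part.

\end{document}
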